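# Diffusion Computes Every Positive-Determinant Map of Centered Features, up to Scale, in O(n log n) Layers on Non-Bipartite Bounded-Degree Expanders

Claude

*Autonomous unpublished manuscript*

## Abstract

Over-smoothing is often taken to mean that a network built only from diffusion cannot make use of depth. We show that when the edge weights may vary freely with depth, diffusion need lose only one scalar factor. Consider a connected graph on $n$ nodes that is neither bipartite nor a cycle. Every linear map of its mean-zero signals with positive determinant and norm at most $\exp(-n^C)$ is exactly a product of polynomially many diffusion layers with symmetric positive weights. On bounded-degree expanders in this class, $O(n\log n)$ layers suffice and $\Omega(n)$ are necessary. In particular, up to scale, further diffusion undoes any earlier linear diffusion of the centered features. No negative weights, source terms or extra channels are used. The scale factor is exponentially small, and we prove that this is unavoidable in the worst case.

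## 1 Introduction

Message passing in a graph neural network (GNN) averages features over neighbors, and repeated averaging drives them to a common value (Li et al., 2018; Oono & Suzuki, 2020). Graph Neural Diffusion (GRAND) makes this mechanism explicit by treating depth as time in a heat equation with a learned diffusivity (Chamberlain et al., 2021). The paper *DeepGRAND: Deep Graph Neural Diffusion* proves that GRAND with fixed attention over-smooths exponentially fast. It then argues heuristically that general diffusivities are also unsuitable for deep networks, and modifies the equation to slow the decay.

The rate of decay, however, describes only the size of the signal, and a decoder can correct the size. The underlying question is what deep diffusion can compute once the mean and the overall scale are removed, and how much depth this takes. We address this question for linear maps.

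### 1.1 Main contributions and outline

We allow arbitrary symmetric nonnegative edge weights in each layer. On a connected graph that is neither bipartite nor a cycle, we prove the following.

1. Every positive-determinant map of the centered features is realized exactly, up to a positive scalar, by polynomially many layers. The bound on the number of layers does not depend on the map.

2. If the degree is bounded and the edge expansion is bounded below, $O(n\log n)$ layers suffice. This is optimal up to the factor $\log n$.

3. For a map of norm one, the scalar can be taken to be $\exp(-n^{C})$, with $C$ an absolute constant. On some graphs an attenuation of $\exp(-\Omega(n^2))$ is necessary.

**Organization.** Section 2 defines the layers. Section 3 gives obstructions and lower bounds. Section 4 states the main theorem, derives its consequences and describes the construction. All proofs are in Appendix A.

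### 1.2 Related work

**Over-smoothing.** Wu et al. (2023) prove exponential over-smoothing for attention networks under boundedness assumptions. Zhang et al. (2025) argue for scale-invariant measures of it. Scholkemper et al. (2025) show that linearized networks with a fixed propagation matrix and batch normalization converge to a leading eigenspace. Proposed remedies include source terms (Thorpe et al., 2022) and sheaves (Bodnar et al., 2022). We keep the scalar heat equation.

**Linear maps from local rules.** The closest result is due to Costello & Egerstedt (2013). They show that time-varying local rules on a connected graph compute exactly the maps with positive determinant. Their weights have arbitrary signs, so each motion can be run backwards, and their proof by Chow's theorem gives no depth bound. Edge-variant graph filters also allow signed weights (Coutino et al., 2019). In our setting every layer dissipates energy.

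**Consensus and Markov chains.** Ko & Gao (2009) and Hendrickx et al. (2013) factor a single target, the averaging matrix, into nonnegative local steps. We borrow from the former the idea of fixing the values of nodes and then retiring them. Our theorem is also a graph-constrained result on the embedding problem for inhomogeneous Markov chains (Johansen, 1973). The use of $-\log\det$ as time comes from Goodman (1970).

**Semigroups and sign patterns.** The passage from transitivity on directions to control of a whole matrix group appears qualitatively in San Martin & Tonelli (1995). We give a direct quantitative argument. Our obstruction on cycles is the classical decrease of sign changes (Mallet-Paret & Smith, 1990). Bipartite graphs and cycles are also exceptional in Wilson's (1974) theorem on sliding puzzles.

## 2 Background

**Notation.** Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph with $n\ge4$ vertices and maximum degree $\Delta$. Write $\partial S$ for the set of edges leaving a vertex set $S$, and define

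$$h=\min_{0<|S|\le n/2}\frac{|\partial S|}{|S|},\qquad \rho=\frac{\Delta}{\min(h,1)}.$$

Always $\Delta\le\rho\le n^2$, and $\rho=O(1)$ on bounded-degree expanders.

Let $\mathcal H\subset\mathbb R^n$ be the space of mean-zero vectors, of dimension $m=n-1$. For a feature matrix $X\in\mathbb R^{n\times d}$, let $\bar X$ be the result of subtracting the mean of each column. Unmarked norms are Euclidean or spectral, and $\kappa(M)=\|M\|\|M^{-1}\|$.

For an edge $e=ij$, put $L_e=(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top$. For weights $w_e\ge0$, put $L_w=\sum_e w_eL_e$.

### 2.1 Graph diffusion and over-smoothing

We study the GRAND equation with a time-dependent diffusivity,

$$\frac{\partial X}{\partial t}=(A(t)-I)X. \tag{1}$$

Here $A(t)$ is piecewise constant, symmetric and stochastic, and it is supported on the edges and the diagonal. The column means are conserved. The definition of over-smoothing in the DeepGRAND paper therefore reads as follows.

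**Definition 1.** *A solution of equation 1 over-smooths if $\|\bar X(t)\|_\infty\le C_1e^{-C_2t}$ for some $C_1,C_2>0$.*

### 2.2 Diffusion layers

We use three kinds of layer.

- A **heat layer** is $\exp(-L_w)$. It is the flow of equation 1 for time $t=\operatorname{tr}L_w$, with $A=I-L_w/t$.
- An **Euler layer** is $I-L_w$, where all weighted degrees are less than $1/2$. It is one forward Euler step of size $1/2$, with $A=I-2L_w$.
- A **pair layer** is an Euler layer whose weights are supported on a matching. It is also a heat layer, with weights $-\frac12\log(1-2w_e)$.

Every layer is doubly stochastic and positive definite, with norm at most one. We regard layers as operators on $\mathcal H$. Any product of layers has positive determinant.

## 3 What limits a pure diffusion?

On two classes of graphs, sign patterns restrict the flow however long it runs.

**Proposition 1.** *If $\mathcal G$ is bipartite or a cycle, there is a linear map $M$ of $\mathcal H$ with $\det M>0$ such that no positive multiple of $M$ is a product of heat layers.*

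There are also quantitative limits on every graph.

**Proposition 2.** *Consider products of heat or Euler layers.*

1. *If every $M$ with $\det M>0$ has a positive multiple that is a product of at most $N$ layers, then $N\ge n(n-2)/|\mathcal E|\ge2(n-2)/\Delta$.*
2. *If $\gamma I$ is a product of layers and $0<\gamma\le1/2$, then $\gamma\le\exp(-\operatorname{diam}(\mathcal G)^3/(24n))$. If only Euler layers are used, there are at least $\operatorname{diam}(\mathcal G)^3/(12n)$ of them.*

**Remark 1.** For a triangle with a long path attached, part 2 gives $\gamma\le\exp(-\Omega(n^2))$ and $\Omega(n^2)$ Euler layers. So near-linear depth requires an assumption on the graph.

## 4 Exact computation by diffusion

### 4.1 Main theorem

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\mathcal G$ be connected and neither bipartite nor a cycle. Let $M:\mathcal H\to\mathcal H$ be linear, with*

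$$\det M>0,\qquad\|M\|\le\exp(-n^C).$$

*Then $M$ is exactly a product of at most*

$$C\rho^9\,n\log n \tag{2}$$

*pair layers. Within the same bound, $M$ is a product of Euler layers, and also of heat layers, in which every edge weight is strictly positive.*

Since $\rho\le n^2$, the bound is polynomial on every such graph. On bounded-degree expanders it matches Proposition 2 up to a factor $O(\log n)$.

### 4.2 Consequences for over-smoothing

**Corollary 1.** *Let $\mathcal G$ be as in Theorem 1, let $\det M>0$, and put $\gamma=\exp(-n^C)/\|M\|$. There is a schedule $A(t)$, positive on all edges, such that every solution of equation 1 satisfies*

$$\bar X(T)=\gamma M\bar X(0),\qquad\text{where } T\le n^{C+1}+n\log\kappa(M).$$

*The number of constant pieces of $A(t)$ is at most the bound in equation 2.*

**Corollary 2.** *Let $\mathcal G$ be as in Theorem 1.*

1. *Run the flow $\partial X/\partial t=(A_0-I)X$ for time $T_0$, with any fixed right-stochastic $A_0$. A further diffusion of the form of equation 1, of duration $n^{O(1)}+2nT_0$ or less, restores every centered input up to one positive scalar.*
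2. *There is a periodic schedule, positive on all edges and with period $T=n^{O(1)}$, for which every solution over-smooths and yet $\bar X(kT)=\gamma^k\bar X(0)$ for some $\gamma>0$ and all integers $k\ge0$.*

In part 2, centering and rescaling recover the input exactly at arbitrarily large depth. An exponential rate in Definition 1 is therefore compatible with no loss of expressive power.

### 4.3 The construction

At a vertex with three branches, diffusion can make one branch hot, a second cold, and the third almost neutral. Drawing alternately on the first two sends waves of both signs into the third, which lets us set its values exactly. The branches then exchange roles. With the help of an odd cycle, this steers any given signal to a difference across one edge, which averaging on that edge destroys.

Doing this $m$ times gives a product that is exactly zero on $\mathcal H$. Its first-order perturbations contain all triangular matrices in suitable bases, and the positive-diagonal ones can be obtained from legitimate layers. Eighteen such products approximate a small multiple of any well-conditioned target, and a fixed-point argument removes the error. One further product supplies arbitrary singular values.

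## 5 Conclusion

On connected non-bipartite graphs other than cycles, pure diffusion realizes every orientation-preserving linear map of centered features, up to scale, in polynomial depth. The theorem concerns expressive power in exact arithmetic. The weights are chosen freely and may differ greatly in size, and we make no claim that a particular attention parametrization can learn them. It remains open whether the factor $\log n$ is needed on expanders, and how small the scalar must be there.

## References

- Bodnar, Di Giovanni, Chamberlain, Liò, Bronstein. Neural sheaf diffusion. NeurIPS, 2022.
- Chamberlain et al. GRAND: Graph neural diffusion. ICML, 2021.
- Costello, Egerstedt. From global linear computations to local interaction rules. arXiv:1311.5959, 2013.
- Coutino, Isufi, Leus. Advances in distributed graph filtering. IEEE Trans. Signal Process., 2019.
- *DeepGRAND: Deep Graph Neural Diffusion.* Manuscript.
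- Goodman. An intrinsic time for non-stationary finite Markov chains. Z. Wahrsch. Verw. Gebiete 16, 1970.
- Hendrickx, Shi, Johansson. Finite-time consensus using stochastic matrices with positive diagonals. arXiv:1302.6668, 2013.
- Johansen. The bang-bang problem for stochastic matrices. Z. Wahrsch. Verw. Gebiete 26, 1973.
- Ko, Gao. On matrix factorization and finite-time average-consensus. IEEE CDC, 2009.
- Li, Han, Wu. Deeper insights into graph convolutional networks for semi-supervised learning. AAAI, 2018.
- Mallet-Paret, Smith. The Poincaré–Bendixson theorem for monotone cyclic feedback systems. J. Dynam. Differential Equations 2, 1990.
- Mohar. Isoperimetric numbers of graphs. J. Combin. Theory B 47, 1989.
- Oono, Suzuki. Graph neural networks exponentially lose expressive power for node classification. ICLR, 2020.
- San Martin, Tonelli. Semigroup actions on homogeneous spaces. Semigroup Forum 50, 1995.
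- Scholkemper, Wu, Jadbabaie, Schaub. Residual connections and normalization can provably prevent oversmoothing in GNNs. ICLR, 2025.
- Thorpe et al. GRAND++: Graph neural diffusion with a source term. ICLR, 2022.
- Wilson. Graph puzzles, homotopy, and the alternating group. J. Combin. Theory B 16, 1974.
- Wu, Ajorlou, Wu, Jadbabaie. Demystifying oversmoothing in attention-based graph neural networks. NeurIPS, 2023.
- Zhang, Deidda, Higham, Tudisco. Are we measuring oversmoothing in graph neural networks correctly? arXiv:2502.04591, 2025.

## A Technical proofs

### A.1 Obstructions and lower bounds

*Proof of Proposition 1.* Positive-determinant maps act transitively on $\mathcal H\setminus\{0\}$. It suffices to find two rays such that diffusion cannot take the first to the second.

Suppose $\mathcal G$ is bipartite. Let $\mathcal K\subset\mathcal H$ consist of the vectors that are nonnegative on one side and nonpositive on the other. This cone is neither $\{0\}$ nor $\mathcal H$. Each $L_w$ preserves it, hence so does $\exp(L_w)$. Thus heat layers cannot take a vector outside $\mathcal K$ into $\mathcal K$.

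On a cycle, put $g_i=x_{i+1}-x_i$. For $0\le w<1/2$, applying $I-wL_e$ on the $i$-th edge replaces $(g_{i-1},g_i,g_{i+1})$ by

$$(g_{i-1}+wg_i,\ (1-2w)g_i,\ g_{i+1}+wg_i).$$

This does not increase the number of cyclic sign changes of $g$, with zeros discarded. The set of $x\in\mathcal H$ with at most two such changes is closed and invariant under scaling. By the Lie–Trotter formula, heat layers preserve it. For $n\ge4$ it is neither $\{0\}$ nor $\mathcal H$. ∎

*Proof of Proposition 2.* In part 1, finitely many smooth families with at most $N|\mathcal E|+1$ parameters must cover an open set of dimension $(n-1)^2$. Hence $N|\mathcal E|\ge n(n-2)$.

For part 2, let $\phi$ be the centered distance function from an endpoint of a diameter. Its differences across edges are at most one, and $\|\phi\|^2\ge\operatorname{diam}(\mathcal G)^3/12$. Let $\omega$ be the sum of all weights in all layers.

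For Euler layers $I-L_k$, put $x_0=\phi$ and $x_k=(I-L_k)x_{k-1}$. Since $0\preceq L_k\preceq I$, we have $x_{k-1}^\top L_kx_{k-1}\le\|x_{k-1}\|^2-\|x_k\|^2$. By Cauchy–Schwarz,

$$(1-\gamma)\|\phi\|^2=\sum_k\phi^\top L_kx_{k-1}\le\sqrt\omega\,\|\phi\|.$$

For a heat layer, the corresponding term is an integral and obeys the same estimate. Thus $\omega\ge\operatorname{diam}(\mathcal G)^3/48$. Taking determinants gives $\gamma^m\le e^{-2\omega}$. Finally, an Euler layer has total weight at most $n/4$. ∎

### A.2 Moving values on the graph

From now on, $\mathcal G$ is as in Theorem 1. A **gate** is $I-wL_e$. It moves each endpoint of $e$ toward the other by $w$ times their difference. A **word** of length $\ell$ is a product $W$ of $\ell$ pair layers with all weights at most $1/4$. It satisfies $\|W\|\le1$ and $\|W^{-1}\|\le2^\ell$.

We write $x(S)=\sum_{v\in S}x_v$. The symbol $\Gamma$ denotes a bound of the form $\exp(n^{O(1)})$, with an absolute exponent that may increase from line to line.

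Take a shortest odd cycle. It has no chord, and its length is $2k+1$ with $k\le\operatorname{diam}(\mathcal G)$. Since it is not all of $\mathcal G$, one of its vertices $z$ has a neighbor $b$ off the cycle. Let $a,c$ be the neighbors of $z$ on the cycle. In particular, $\Delta\ge3$.

Call $\{z,a,b,c\}$ the **core**. Assign each component of $\mathcal G$ minus the core to an adjacent core vertex. This partitions $\mathcal V$ into connected sets $V_z,V_a,V_b,V_c$, each containing the indicated vertex. Call a set **admissible** if it is connected and is a union of core vertices and of these components.

**Lemma 1 (mixing).** *There is an integer $D=O(\rho^2\log n)$ that bounds the diameter of $\mathcal G[S]$ for every admissible $S$. For $0<\eta<1/2$, there is a word on $\mathcal G[S]$ of length $O(\rho^6\log(1/\eta))$ that brings all values on $S$ within $\eta$ of their mean, whenever $\|x\|\le1$.*

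*Proof.* Assume $|S|\ge2$. At most $4\Delta$ edges leave $S$, since each meets the core. Let $U\subset S$ with $0<|U|\le|S|/2$, and let $\beta\ge1$ count the edges from $U$ to $S\setminus U$. Then $h|U|\le\beta+4\Delta\le5\Delta\beta$. So $\mathcal G[S]$ has edge expansion $h_S\ge1/(5\rho)$.

Balls in $\mathcal G[S]$ therefore grow by a factor of at least $1+1/(5\rho^2)$ until they contain more than half of $S$. This gives $D$. Cheeger's inequality $\lambda_2\ge h_S^2/(2\Delta)$ for the Laplacian $L$ of $\mathcal G[S]$ (see Mohar, 1989) gives $\lambda_2\ge1/(50\rho^3)$.

Split the edges of $\mathcal G[S]$ into $q\le2\Delta$ matchings. With weights $1/4$, their layers are $I-\frac12\Pi_i$, where the $\Pi_i$ are orthogonal projections and $L=2\sum_i\Pi_i$. Let $x^0$ have mean zero on $S$, and put

$$x^i=(I-\tfrac12\Pi_i)x^{i-1},\qquad E=\sum_i\|\Pi_ix^{i-1}\|^2.$$

Then $\|x^0\|^2-\|x^q\|^2=\frac34E$. Also $\|\Pi_ix^0\|\le\sum_{j\le i}\|\Pi_jx^{j-1}\|\le\sqrt{qE}$, so $\lambda_2\|x^0\|^2\le2q^2E$. One pass thus multiplies the squared norm by at most $1-1/(600\rho^5)$. Repeat the pass $O(\rho^5\log(1/\eta))$ times. ∎

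**Lemma 2 (setting values exactly).** *Let $\mathcal T$ be a subtree of $\mathcal G$ with root $z$ and depth at most $D$. Let $p,q$ be neighbors of $z$ outside $\mathcal T$. For $\eta>0$, put $r_j=\eta(5\Delta)^{D+1-j}$. Suppose that $|x_v|\le\eta$ on $\mathcal T$, and that $x_p,x_q$ have opposite signs and modulus at least $(2D+11)r_0$.*

*Given targets $|t_v|\le\eta$ for $v\in\mathcal T\setminus\{z\}$, there is a word of length $O(\Delta D)$, using only $\mathcal T$ and the edges $zp,zq$, with the following properties.*

1. *At the end, $x_v=t_v$ for $v\in\mathcal T\setminus\{z\}$, and $|x_z|\le r_0$.*
2. *The values $x_p,x_q$ change by at most $2(D+1)r_0$.*
3. *The last gate touching $v\in\mathcal T\setminus\{z\}$ joins $v$ to its parent and changes $x_v$ by at least $\eta$.*

*Proof.* We maintain $|x_v|\le r_j$ at level $j$. Let $\sigma=\pm1$, and suppose a vertex at level $j$ has value $\sigma r_j$. We can move its children, one at a time and in direction $\sigma$, to any values of modulus at most $r_{j+1}$.

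Indeed, each move transfers at most $2r_{j+1}$. So $\sigma$ times the value of the parent stays at least

$$r_j-2\Delta r_{j+1}=\tfrac35r_j\ge9r_{j+1}.$$

The difference across the edge is then at least $8r_{j+1}$, and the required weight is at most $1/4$. Call this operation, performed at all vertices of level $j$, a *push at level $j$*. In the same way, whichever of $p,q$ has sign $\sigma$ can set the root to $\sigma r_0$. The hypothesis on $x_p,x_q$ permits $D+1$ such moves.

Perform waves $i=0,\dots,D$, with $\sigma=(-1)^i$. Wave $i$ sets the root to $\sigma r_0$ and then uses pushes to set level $j$ to $\sigma r_j$, successively for $j=1,\dots,D-i$. If $i\ge1$, one more push sets level $D-i+1$ to its targets.

This last push is allowed because wave $i-1$ left $-\sigma x_v\ge\frac35r_D\ge9\eta$ on that level. The move therefore has direction $\sigma$ and size at least $\eta$. That level is never touched again. This proves properties 1–3.

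To bound the length, schedule the push at level $j$ of wave $i$ in slot $2i+j$, treating the root move as $j=-1$. Operations in the same slot use disjoint vertices, and operations sharing a vertex keep their order. The product is therefore unchanged. There are $O(D)$ slots, and each takes at most $\Delta$ pair layers. ∎

### A.3 Steering one signal

Write the odd cycle minus $z$ as the path $a=p_k,\dots,p_1,q_1,\dots,q_k=c$. Put

$$\xi=(\mathbf e_{p_1}-\mathbf e_{q_1})/\sqrt2.$$

**Lemma 3 (steering).** *There is $\ell=O(\rho^9\log n)$ such that every unit vector $x\in\mathcal H$ has a word $W$ of length at most $\ell$ with $Wx\in\mathbb R\xi$.*

*Moreover, $W$ has $m$ marked gates, each of weight at least $1/\Gamma$, with the following property. Let $W(u)$ be obtained by adding $u\in\mathbb R^m$ to their weights. Then the derivative of $u\mapsto W(u)x$ at $0$ is a bijection onto $\mathcal H$ whose inverse has norm at most $\Gamma$.*

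*Proof.* We write $x$ for the current vector. Its norm never exceeds one.

**Step 1: an intermediate target.** Start from $\xi$. For $i=1,\dots,k-1$, apply the inverse of the layer with weight $1/4$ on $p_ip_{i+1}$ and $q_iq_{i+1}$. On each of these edges, the inverse sends $(t,0)$ to $(3t/2,-t/2)$. After rescaling we obtain $y\in\mathcal H$ with

$$(y_a,y_z,y_c)=(1,0,-1),\qquad\|y\|_\infty\le2^D.$$

A word of length $k-1$ takes $y$ into $\mathbb R\xi$. It suffices to steer $x$ to a multiple of $y$, with the stated marked gates.

Put $\mu_1=8^{-(D+2)}n^{-2}$ and $\mu_{i+1}=\mu_i/(4n)$. Define $\eta$ and $\delta$ by

$$(2D+11)(5\Delta)^{D+1}\eta=\frac{\mu_3}{100n^2},\qquad\delta=2^{-D}\eta. \tag{3}$$

Then $\log(1/\delta)=O(\rho^3\log n)$ and $\|\delta y\|_\infty\le\eta$.

**Step 2: charging one branch.** Since $x$ is a mean-zero unit vector, the difference across some edge has modulus at least $n^{-2}$. Take a sequence of at most $D+2$ distinct edges from this edge to $zc$, with consecutive edges adjacent.

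Suppose one of them has difference $g$. A gate of weight $1/4$ on it changes the next difference by $|g|/4$. By either applying or omitting the gate, we make the next difference at least $|g|/8$ in modulus. At the last edge, the same argument applies to the sum $x(V_c)$.

We obtain $|x(V_c)|\ge\mu_1$. Replacing the initial vector by its negative if necessary, assume $x(V_c)\ge\mu_1$.

**Step 3: three stages.** The stages use the sets below. A retired vertex holds the value $\delta y_v$ and is not touched again in Steps 3 and 4.

| Stage | $P$ | $Q$ | $Z$ | Retired at the end |
|---|---|---|---|---|
| 1 | $V_c$ | $V_b$ | $V_z\cup V_a$ | $V_a\setminus\{a\}$ |
| 2 | $V_b$ | $\{a\}$ | $V_z\cup V_c$ | $V_c\setminus\{c\}$ |
| 3 | $\{a\}$ | $\{c\}$ | $V_z\cup V_b$ | $Z\setminus\{z\}$ |

In each stage, $P,Q,Z$ partition the vertices not yet retired, so $|x(P\cup Q\cup Z)|\le n\eta$. The sets $P$, $Z$, $P\cup Z$ and $Q\cup Z$ are admissible. Let $p,q$ be the core vertices in $P,Q$.

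Stage $i$ begins with $(-1)^{i-1}x(P)\ge\mu$, where $\mu=\mu_i$. We describe the case $x(P)\ge\mu$; the other is its negative. To *mix* means to apply Lemma 1 with accuracy $\eta$.

(a) Mix $Q\cup Z$. All values there become at most $-\mu/n+2\eta\le-\mu/(2n)$. Consequently $x(P\cup Z)\ge\mu/(2n)-n\eta\ge\mu/(4n)$.

(b) Begin mixing $P\cup Z$. Initially $x(Z)<0$, whereas the complete word would make every value on $P\cup Z$ at least $\mu/(4n^2)-\eta>0$. Stop at the first layer after which $x(Z)\ge0$, and scale down the weights of that layer so that $x(Z)=0$. Now $x(P)\ge\mu/(4n)$.

(c) Mix $P$ and $Z$ separately. Then $|x_v|\le\eta$ on $Z$, while $x_p\ge\mu/(8n^2)$ and $x_q\le-\mu/(2n)$.

(d) Apply Lemma 2 to a breadth-first tree of $\mathcal G[Z]$ rooted at $z$, with targets $\delta y_v$. Equation 3 guarantees its hypothesis. Afterwards $x(Q)\le-\mu/(4n)$.

The set $Q$ of one stage is the set $P$ of the next, so the next stage begins as required.

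**Step 4: the last three vertices.** Now $x_v=\delta y_v$ outside $\{a,z,c\}$, so $x_a+x_z+x_c=0$. By Lemma 2, $x_a\ge9r_0$, $x_c\le-9r_0$ and $|x_z|\le r_0$. One gate between $z$ and the neighbor of opposite sign makes $x_z=0$. The three values become $(t,0,-t)$ with $2\delta\le t\le1$.

For $0\le\theta\le1/4$, a gate of weight $\theta$ on $az$ followed by one of weight $\theta/(1+\theta)$ on $zc$ multiplies this triple by $1-\theta$. Use $O(\log(1/\delta))$ such pairs to reach $t=4\delta/3$, and then one more with $\theta=1/4$. The resulting vector is exactly $\delta y$.

The total length is $O(\rho^6\log(1/\delta))=O(\rho^9\log n)$.

**Step 5: the marked gates.** For each $v\ne c$, mark the last gate in Steps 2–4 that touches $v$. These $m$ gates are distinct. By Lemma 2 and Step 4, each changes the value of its vertex by at least $\delta/3$. Differences across edges are at most $2$, so each marked weight is at least $\delta/6$.

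Use the values at $v\ne c$ as coordinates on $\mathcal H$, ordered by the times of their marked gates. The value at $v$ after Step 4 does not depend on later weights, so the Jacobian is triangular. Its diagonal entries are the differences across the marked edges just before the gates act, and have modulus at least $\delta/3$. All entries have modulus at most $2$.

Cramer's rule bounds the inverse by $\Gamma$. Appending the word from Step 1 changes this bound by a factor of at most $2^D$. ∎

### A.4 From signals to operators

Identify $\mathcal H$ isometrically with $\mathbb R^m$. Put $R(s)=I-(1-s)\xi\xi^\top$. For $0<s\le1$, this is a pair layer with weight $(1-s)/2$ on $p_1q_1$. Its limit $R(0)$ is the orthogonal projection onto $\xi^\perp$.

**Lemma 4.** *The following hold, with each product consisting of at most $m(\ell+1)$ pair layers.*

1. *For every orthogonal $U$ there is an orthogonal $O$, with $\det O=\det U$, that has the following property. For each upper triangular $\Theta$ with positive diagonal and $\|\Theta\|\le1/\Gamma$, there is a product $\Phi(\Theta)$, with weights continuous in $\Theta$, such that*
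$$\|\Phi(\Theta)-O\Theta U^\top\|\le\Gamma\|\Theta\|^2. \tag{4}$$
*The same holds for lower triangular matrices, with a possibly different $O$.*
2. *For any $0<s_1\le\dots\le s_m\le1$, there is a product whose $j$-th smallest singular value lies in $[s_j/\Gamma,\Gamma s_j]$ for every $j$.*

*Proof.* **A product equal to zero.** Let $v_1,\dots,v_m$ be the columns of $U$. Set $B_0=I$ and

$$B_j=R(0)W_jB_{j-1},$$

where $W_j$ is the word of Lemma 3 for the normalization of $B_{j-1}v_j$. Each step kills $v_j$ and lowers the rank by at most one. By induction, $B_{j-1}v_j\neq0$ and $\ker B_j=\operatorname{span}(v_1,\dots,v_j)$. In particular, $B_m=0$.

Let $\sigma_+(B)$ be the least nonzero singular value of $B$, with $\sigma_+(0)=\infty$. It is the radius of the largest ball about $0$ in $\operatorname{im}B$ that lies in the image of the unit ball. If $\xi\in\operatorname{im}B$, then $R(0)B$ has image $\operatorname{im}B\cap\xi^\perp$, which $R(0)$ fixes pointwise. Hence

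$$\xi\in\operatorname{im}B\quad\Longrightarrow\quad\sigma_+(R(0)B)\ge\sigma_+(B). \tag{5}$$

This gives $\sigma_+(B_j)\ge2^{-\ell j}$. Since $v_j\perp\ker B_{j-1}$, we have $W_jB_{j-1}v_j=\alpha_j\xi$ with $|\alpha_j|\ge2^{-\ell m}$.

**The output basis.** Put $C_m=I$ and $C_{j-1}=C_jR(0)W_j$. Then $C_jB_j=0$ and $\operatorname{rank}C_j\ge j$, while $\operatorname{rank}B_j=m-j$. So $\operatorname{rank}C_j=j$, and for $j\ge1$,

$$\ker C_j=\operatorname{im}B_j\subset\xi^\perp.$$

Thus $\xi\in\operatorname{im}C_j^\top$. Applying equation 5 to transposes gives $\sigma_+(C_jR(0))\ge\sigma_+(C_j)\ge2^{-\ell m}$.

The spaces $E_j=\operatorname{im}C_j$ form a complete flag, with $E_{j-1}=C_j(\xi^\perp)$. Every point of $\xi+\xi^\perp$ has distance at least one from $\ker C_j$. Therefore $C_j\xi$ has distance at least $2^{-\ell m}$ from $E_{j-1}$. Choose an orthonormal basis $o_1,\dots,o_m$ adapted to the flag, with signs such that

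$$d_j:=\langle o_j,\alpha_jC_j\xi\rangle\ge2^{-2\ell m}.$$

Let $O$ have these columns.

**First-order perturbation.** Define

$$F(s,u)=R(s_m)W_m(u_m)\cdots R(s_1)W_1(u_1).$$

Then $F(0,0)=0$. Write $W_j'[u_j]$ for the derivative of $W_j(\cdot)$ at zero in direction $u_j$. The derivative of $F$ at zero is

$$F'[s,u]=\sum_{j=1}^m C_j\Big(s_j\xi\xi^\top W_j+R(0)W_j'[u_j]\Big)B_{j-1}.$$

Apply this operator to $v_j$. The summands with index greater than $j$ vanish, and those with index less than $j$ lie in $E_{j-1}$. The $j$-th summand is

$$s_j\alpha_jC_j\xi+C_jR(0)W_j'[u_j]B_{j-1}v_j.$$

By Lemma 3 and the bounds above, the second term, as a linear function of $u_j$, maps onto $E_{j-1}$ and has a right inverse of norm at most $\Gamma$.

For upper triangular $\Theta$, we can therefore solve $F'[s,u]=O\Theta U^\top$ successively on $v_1,\dots,v_m$. At step $j$, take $s_j=\Theta_{jj}/d_j$ and use $u_j$ to match the component in $E_{j-1}$. The solution is linear in $\Theta$. Each of the $m$ steps loses a factor $\exp(n^{O(1)})$, so the solution has norm at most $\Gamma\|\Theta\|$.

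If $\Theta$ has positive diagonal and $\|\Theta\|\le1/\Gamma$, for a large enough $\Gamma$, then $0<s_j\le1$ and all marked weights remain in $(0,1/2)$. So $\Phi(\Theta)=F(s,u)$ is a product of pair layers. On the segment from $0$ to $(s,u)$ all gates are contractions, and all second partial derivatives of $F$ have norm at most $4$. Taylor's theorem gives equation 4.

Taking $\Theta=\varepsilon I$ with $\varepsilon\to0$, and using $\det\Phi>0$, shows that $\det O=\det U$. For the lower triangular version, reverse the order of both bases.

**Singular values.** For part 2, let $\beta_1\le\dots\le\beta_m$ be the singular values of $F(s,0)$. Replacing $s_1,\dots,s_j$ by zero changes the operator by at most $ms_j$, and makes it vanish on $\operatorname{span}(v_1,\dots,v_j)$. Hence $\beta_j\le ms_j$. Also

$$\prod_j\beta_j=\det F(s,0)\ge2^{-\ell m^2}\prod_js_j.$$

Together these give $\beta_j\ge m^{-m}2^{-\ell m^2}s_j$. ∎

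**Lemma 5.** *For every $C_1$ there is $C_2$ with the following property. Suppose that $\det N>0$, that $\|N\|,\|N^{-1}\|\le\exp(n^{C_1})$, and that $0<\gamma\le\exp(-n^{C_2})$. Then $\gamma N$ is a product of at most $18m(\ell+1)$ pair layers. The same holds for Euler layers, and for heat layers, with strictly positive weights.*

*Proof.* Here $\Gamma$ may depend on $C_1$. Apply Lemma 4 eighteen times, with $U_1=I$ and $U_{i+1}=O_i$. Use the upper triangular version for odd $i$ and the lower triangular version for even $i$. Then $\det O_{18}=1$.

By the QR decomposition, $O_{18}^\top N=\Omega\Theta_0$, where $\Omega\in SO(m)$ and $\Theta_0$ is upper triangular with positive diagonal. Dividing the rotation angles of $\Omega$ by eight gives $\Omega=\Omega_0^8$ with $\|\Omega_0-I\|\le\pi/8<1/2$.

A matrix within distance $1/2$ of $I$ has leading principal minors at least $2^{-m}$. So it has an LU factorization with positive diagonals, whose factors are continuous in the matrix and have norm at most $\Gamma$. For $\|Y\|\le1/2$, factor $\Omega_0$ and $I+Y$ in this way, and absorb $\Theta_0$ into the upper triangular factor on its left. This gives

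$$O_{18}^\top N(I+Y)=\Omega_0^8\Theta_0(I+Y)=\Theta_{18}\cdots\Theta_1.$$

The $\Theta_i$ have the required triangular shapes and positive diagonals. They are continuous in $Y$ and have norm at most $\Gamma$.

Put $\varepsilon=\gamma^{1/18}$. If $C_2$ is large enough, equation 4 applies to every $\varepsilon\Theta_i$ and yields

$$\Phi_{18}(\varepsilon\Theta_{18})\cdots\Phi_1(\varepsilon\Theta_1)=\gamma N\big(I+Y+e(Y)\big),\qquad\|e(Y)\|\le\varepsilon\Gamma\le\tfrac14,$$

with $e$ continuous. By Brouwer's theorem, $-e$ has a fixed point in the ball $\|Y\|\le1/2$. At that point the product equals $\gamma N$.

For strictly positive weights, write each pair layer in its Euler form, or in its heat form, and add $\tau>0$ to every edge weight. The ball is compact, so for small $\tau$ all layers remain valid and the new error has norm at most $1/2$ throughout the ball. Brouwer's theorem applies as before. ∎

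*Proof of Theorem 1.* Choose $C_1$ so that $\exp(n^{C_1})\ge2\Gamma$, with $\Gamma$ from Lemma 4(2). Let $\gamma=\exp(-n^{C_2})$, with $C_2$ from Lemma 5. For a large enough absolute constant $C$, the hypothesis gives $\|M\|\le\gamma^2$.

Let $\gamma^2s_1\le\dots\le\gamma^2s_m$ be the singular values of $M$. Let $B$ be the product from Lemma 4(2), with singular values $\beta_j$. If strictly positive weights are required, first perturb the weights of $B$ so slightly that each $\beta_j$ changes by a factor of at most two.

Both $M$ and $B$ have positive determinant, so they have singular value decompositions

$$M=\gamma^2\,\Omega_1\operatorname{diag}(s_j)\,\Omega_2,\qquad B=\Omega_3\operatorname{diag}(\beta_j)\,\Omega_4,$$

with all $\Omega_i\in SO(m)$. Therefore

$$M=\Big(\gamma\,\Omega_1\operatorname{diag}(s_j/\beta_j)\,\Omega_3^\top\Big)\,B\,\Big(\gamma\,\Omega_4^\top\Omega_2\Big).$$

Lemma 5 applies to both outer factors. The total number of layers is at most $37m(\ell+1)=O(\rho^9n\log n)$. ∎

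*Proof of Corollary 1.* Write $\gamma M$ as a product of heat layers with positive weights. Run each layer for time $\operatorname{tr}L_w$, as in Section 2.2. The total time is $-\log\det(\gamma M)\le m\,(n^C+\log\kappa(M))$. ∎

*Proof of Corollary 2.* The matrices $\exp(t(A_0-I))$ fix the constant vectors. They therefore induce a one-parameter group $M_t$ on centered features, and $\det M_t>0$.

For $t\ge0$, the matrix $\exp(t(A_0-I))$ has $\infty$-norm one, and its inverse has $\infty$-norm at most $e^{2t}$. Hence $\kappa(M_{T_0})\le ne^{2T_0}$. Part 1 is Corollary 1 with $M=M_{T_0}^{-1}$.

For part 2, take $M=I$ in Corollary 1 and repeat the schedule. The centered norm is nonincreasing and is multiplied by $\gamma<1$ in each period, so Definition 1 holds. ∎
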